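\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\CalH}{\mathcal H}
\newcommand{\CalO}{\mathcal O}
\newcommand{\CalX}{\mathcal X}
\newcommand{\T}{\mathbb T}
\newcommand{\MMD}{\mathrm{MMD}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{\bf Optimal Convergence Guarantees for Kernel Herding with Sturm--Liouville Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel herding summarizes a distribution by a greedy sequence of equally weighted points. It is much more accurate than independent sampling in experiments, yet its general guarantee in infinite-dimensional spaces has remained at the Monte Carlo rate $\CalO(N^{-1/2})$. We determine the rate for Sturm--Liouville kernels in one variable, which include the Laplace kernel and the energy distance. For every target distribution, the maximum mean discrepancy after $N$ steps is $\CalO(\sqrt{\log N}/N)$. Unless the target is singular, no sequence has a better order. As a special case, the greedy sequences of Kritzinger and of Brown and Steinerberger have discrepancy of the optimal order $\CalO(\log N/N)$ from any initial points. We also obtain optimal rates for smooth perturbations of these kernels and for rougher periodic Sobolev kernels. The proof expands the error in orthogonal features with nested compact supports, whose nodes are the herding points in reverse order.
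\end{abstract}

\section{Introduction}
Many tasks in learning and numerical integration require a short list of points that represents a probability distribution. Kernel herding \cite{Welling,CWS} builds such a list one point at a time, placing each point where the current sample is most deficient as measured by a kernel. The points have equal weights and are never revised, so the procedure can be stopped at any time. Its error is $\CalO(1/N)$ when the mean embedding of the target lies in the relative interior of the marginal polytope \cite{CWS}.

Bach, Lacoste-Julien and Obozinski \cite{BLO} showed that this interior condition fails for infinite-dimensional Mercer kernels. The guarantee that survives is $\CalO(N^{-1/2})$, which independent sampling also achieves. Their experiments with Sobolev kernels on the unit interval showed much faster convergence, and they left its explanation open. The same gap appears in discrepancy theory. The greedy sequences of Brown and Steinerberger \cite{BS} and of Kritzinger \cite{Kritzinger} are instances of herding. Computations suggest that they are as regular as the best number-theoretic sequences \cite{Kritzinger,SteinW,Clement}, while the proved bounds are weaker by a power of $N$.

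\subsection{Our Contributions}
We settle the rate of herding for Green's functions of Sturm--Liouville operators on an interval or a circle. The error is $\CalO(\sqrt{\log N}/N)$ for every target, with a constant independent of the target (Theorem \ref{thm:main}). A matching lower bound holds for every non-singular target (Theorem \ref{thm:lower}). It follows that the two greedy sequences above have optimal discrepancy in both the supremum and the mean-square sense (Corollary \ref{cor:greedy}). Theorems \ref{thm:corner} and \ref{thm:rough} give optimal rates for two further classes of kernels. Our starting point is the observation of Ding, Tuo and Shahrampour \cite{DTS} that Sturm--Liouville kernels have orthogonal features with nested compact supports. They place these features on dyadic grids to obtain sparse kernel approximations. We place them on the herding points, from the last to the first. The greedy rule then fixes the sign of one coefficient at each step, and the nested supports make the remaining terms telescope. All our results concern one variable. Section \ref{sec:lit} compares them with earlier work.

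\section{Preliminaries on Kernel Herding}
Let $\CalX$ be $[0,1]$ or the circle $\T=\mathbb R/\mathbb Z$. On the circle, an interval means an arc. Let $k$ be a continuous positive definite kernel on $\CalX$ with reproducing kernel Hilbert space $\CalH_k$. The target is a Borel probability measure $\mu$, with mean embedding $k_\mu=\int k(\cdot,y)\,d\mu(y)$. For points $x_1,x_2,\dots$ define
$$\nu_N=\sum_{n=1}^N\delta_{x_n}-N\mu,\qquad u_N=\int k(\cdot,y)\,d\nu_N(y).$$
We write $\nu(f)=\int f\,d\nu$, so that $\langle u_N,f\rangle_k=\nu_N(f)$. The maximum mean discrepancy is
$$\MMD_N=\sup_{\|f\|_k\le1}\Big|\frac1N\sum_{n=1}^Nf(x_n)-\mu(f)\Big|=\frac{\|u_N\|_k}{N}.$$
Herding starts from a continuous function $v_0$ and iterates
\begin{equation}\label{eq:herding}
x_n\in\argmin_{x\in\CalX}v_{n-1}(x),\qquad v_n=v_{n-1}+k(\cdot,x_n)-k_\mu=v_0+u_n .
\end{equation}
Ties may be broken arbitrarily. The freedom in $v_0$ covers three procedures.
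\begin{enumerate}
\item The choices $v_0=0$ and $v_0=-k_\mu$ give the usual versions of herding.
\item The choice $v_0(x)=\frac12k(x,x)-k_\mu(x)$ makes $x_n$ an exact minimizer of $\MMD_n$ given the earlier points.
\item Adding $\sum_{j\le n_0}(k(\cdot,z_j)-k_\mu)$ to $v_0$ continues either procedure from prescribed points $z_1,\dots,z_{n_0}$.
\end{enumerate}
Replacing $k(x,y)$ by $k(x,y)+a(x)+a(y)$ changes each increment of $v_n$ by a constant. For a given $v_0$, it therefore changes neither the points nor $\|u_N\|_k^2=\iint k\,d\nu_N\,d\nu_N$.

The classical analysis uses the identity
\begin{equation}\label{eq:energy}
\|u_n\|_k^2-\|u_{n-1}\|_k^2=2\big(u_{n-1}(x_n)-\mu(u_{n-1})\big)+\|k(\cdot,x_n)-k_\mu\|_k^2 .
\end{equation}
When $v_0=0$ the first term on the right is nonpositive, so $\|u_N\|_k^2=\CalO(N)$. The difficulty in doing better is that a rapidly oscillating function can have a large norm and a shallow minimum. We will need control of $u_N$ at every scale.

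\section{Kernel Features on Arbitrary Nodes}
We work with the following kernels.

\begin{condition}\label{cond:SL}
The space $\CalH_k$ is the Sobolev space $H^1(\CalX)$ with inner product
$$\langle f,g\rangle_k=\int_0^1\alpha f'g'\,dx+\int fg\,d\kappa .$$
Here $\alpha$ is measurable and lies between two positive constants, and $\kappa$ is a positive measure of total mass $0<|\kappa|<\infty$.
\end{condition}

On $[0,1]$ with $d\kappa=\beta\,dx+c_0\delta_0+c_1\delta_1$, the kernel is the Green's function of $f\mapsto-(\alpha f')'+\beta f$ with Robin boundary conditions. It has the form $p(\min\{x,y\})q(\max\{x,y\})$ studied in \cite{DTS}. Three examples are
\begin{align}
k(x,y)&=e^{-\omega|x-y|}&&\text{on }[0,1],&&\alpha=\tfrac1{2\omega},\quad d\kappa=\tfrac\omega2dx+\tfrac12(\delta_0+\delta_1),\notag\\
k(x,y)&=1+\min\{x,y\}&&\text{on }[0,1],&&\alpha=1,\quad\kappa=\delta_0,\label{eq:BM}\\
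k(x,y)&=1+2(\min\{x,y\}-xy)&&\text{on }\T,&&\alpha=\tfrac12,\quad\kappa=\delta_0.\label{eq:BB}
\end{align}
Up to terms $a(x)+a(y)$, kernel \eqref{eq:BM} is the energy-distance kernel $-|x-y|/2$. In the same sense, kernel \eqref{eq:BB} is the periodic Sobolev kernel $B_2(|x-y|)$, where $B_2(t)=t^2-t+\frac16$.

We may assume $\alpha\equiv1$. To see this, put $S=\int_0^1dt/\alpha(t)$, make the bi-Lipschitz change of variable $x\mapsto S^{-1}\int_0^xdt/\alpha(t)$, and divide $k$ and $v_0$ by $S$. This maps herding sequences to herding sequences and affects only the constants in our bounds.

For a finite set $A\subset\CalX$, call the connected components of $\CalX\setminus A$ its \emph{gaps}. Let $P_A$ be the orthogonal projection onto the span of $\{k(\cdot,z):z\in A\}$. Thus $P_Af$ is the unique function of least norm that agrees with $f$ on $A$. Let $G_A$ be the reproducing kernel of $\{f\in\CalH_k:f|_A=0\}$, so that
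\begin{equation}\label{eq:residual}
f(x)-P_Af(x)=\langle f,G_A(x,\cdot)\rangle_k .
\end{equation}
For $y\notin A$, define the feature $\phi_{A,y}$ as the function of least norm that vanishes on $A$ and equals $1$ at $y$. If $A$ is a dyadic grid and $y$ is the midpoint of a gap, this is the feature of \cite{DTS}. Its properties persist for arbitrary nodes.

\begin{theorem}\label{thm:features}
Suppose Condition \ref{cond:SL} holds with $\alpha\equiv1$. Then $k$ is Lipschitz, and for finite $A$ and $y\notin A$ the following hold.
\begin{enumerate}
\item Compact support: $0\le\phi_{A,y}\le1$, and $\phi_{A,y}$ vanishes outside the gap containing $y$.
\item Orthogonal refinement: $\phi_{A,y}$ is orthogonal to every function vanishing on $A\cup\{y\}$, and
$$P_{A\cup\{y\}}f=P_Af+\big(f(y)-P_Af(y)\big)\phi_{A,y}.$$
\item Size: $G_A(\cdot,y)=G_A(y,y)\,\phi_{A,y}$, and $G_A(y,y)\le\dist(y,A)$.
\item Minimum principle: if $c\le0$ and $f\ge c$ on $A$, then $P_Af\ge c$ on $\CalX$.
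\end{enumerate}
\end{theorem}

These are standard facts of one-dimensional potential theory, and a short proof is included in the supplementary material. Since $k$ is Lipschitz, each function $v_0$ listed after \eqref{eq:herding} has a Lipschitz constant bounded independently of $\mu$.

\section{Reverse-Time Expansion}
The next theorem is the central estimate. It says that herding never builds a tall bump over a short interval, however long it runs. Adding a constant to $v_0$ does not affect the points, so we may assume $\kappa(v_0)=0$.

\begin{theorem}\label{thm:key}
Suppose Condition \ref{cond:SL} holds with $\alpha\equiv1$, and let $v_0$ be $\Lambda$-Lipschitz with $\kappa(v_0)=0$. For every target $\mu$, every $N\ge0$, every nonempty finite $A$, and every gap $J$ of $A$,
$$v_N(x)-P_Av_N(x)\le C_1|J|\quad\text{for all }x\in J,\qquad C_1=3+\Lambda(1+|\kappa|).$$
\end{theorem}

\begin{proof}
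We have $\kappa(u_n)=\langle u_n,1\rangle_k=\nu_n(1)=0$. Hence $\kappa(v_n)=0$ and $\min v_n\le0$ for all $n$. Fix $x\in J$, and for $0\le n\le N$ put
$$A_n=A\cup\{x_{n+1},\dots,x_N\},\qquad R_n=v_n(x)-P_{A_n}v_n(x).$$
The quantity to be bounded is $R_N$.

\emph{One step backward.} The point $x_n$ minimizes $v_{n-1}$, and the minimum is nonpositive. The minimum principle gives $v_{n-1}(x_n)\le P_{A_n}v_{n-1}(x_n)$. If $x_n\notin A_n$, the refinement formula therefore yields
$$P_{A_{n-1}}v_{n-1}=P_{A_n}v_{n-1}+\big(v_{n-1}(x_n)-P_{A_n}v_{n-1}(x_n)\big)\phi_{A_n,x_n}\le P_{A_n}v_{n-1}.$$
If $x_n\in A_n$, the two projections are equal. By \eqref{eq:herding}, \eqref{eq:residual} and $G_{A_n}\ge0$,
\begin{align*}
R_n&=v_{n-1}(x)-P_{A_n}v_{n-1}(x)+G_{A_n}(x,x_n)-\int G_{A_n}(x,y)\,d\mu(y)\\
&\le R_{n-1}+G_{A_n}(x,x_n).
\end{align*}

\emph{Telescoping.} The term $G_{A_n}(x,x_n)$ vanishes unless $x$ and $x_n$ lie in the same gap of $A_n$, and it is at most $\dist(x_n,A_n)$. Regard $J$ as a real interval. List the indices with a nonzero term and $x_n\ge x$ as $n_1>n_2>\cdots$. Since $x_{n_{j-1}}\in A_{n_j}$, we have $x_{n_1}>x_{n_2}>\cdots\ge x$. The first term is at most $|J|$, and for $j\ge2$ the $j$th term is at most $x_{n_{j-1}}-x_{n_j}$. The same argument applies to the left of $x$. Consequently
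$$\sum_{n=1}^NG_{A_n}(x,x_n)\le3|J|.$$

\emph{The initial term.} The function $g=G_{A_0}(x,\cdot)$ vanishes outside $J$ and satisfies $0\le g\le|J|$ and $\|g\|_k^2=g(x)\le|J|$. By Cauchy--Schwarz, $\int|g'|\le|J|$. Also $\|v_0\|_\infty\le\Lambda$, because $v_0$ has a zero. Thus $R_0=\langle v_0,g\rangle_k\le\Lambda(1+|\kappa|)|J|$.
\end{proof}

The estimate is one-sided. It limits how fast local averages of $u_N'$ can fall, but it allows them to rise abruptly. However, a rise of size $t$ has to be undone, and undoing it takes a number of grid cells exponential in $t$. Large rises are therefore rare, and each dyadic level contributes only $\CalO(1)$ to $\|u_N\|_k^2$. Lemma \ref{lem:discrete} makes this precise.

\section{Convergence Bounds}
We now state the main result. The theorems of this section are proved in the supplementary material.

\begin{theorem}\label{thm:main}
Suppose Condition \ref{cond:SL} holds and $v_0$ is $\Lambda$-Lipschitz. There is a constant $C$, depending only on $k$ and $\Lambda$, such that the following hold for every target $\mu$, every sequence satisfying \eqref{eq:herding}, and every $N\ge2$.
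\begin{enumerate}
\item[(i)] $\MMD_N\le C\sqrt{\log N}/N$.
\item[(ii)] $\|u_N\|_\infty\le C$. In particular, the integration error is $\CalO(1/N)$ for each $f\in\CalH_k$ such that $\alpha f'$ has bounded variation.
\item[(iii)] If $\mu(I)\le B|I|^\eta$ for all intervals $I$ and some $B,\eta>0$, then $\sup_I|\nu_N(I)|\le C'\log N$, where $C'$ depends only on $k,\Lambda,B,\eta$.
\end{enumerate}
\end{theorem}

The logarithm in (i) cannot be removed by any algorithm that produces a single sequence of equally weighted points. For the uniform target this is due to Roth and Proinov \cite{Roth,Proinov}. Roth's method gives the following version.

\begin{theorem}\label{thm:lower}
Suppose $\CalH_k=H^1(\CalX)$ with an equivalent norm, and $\mu$ is not singular with respect to Lebesgue measure. There is $c>0$ such that every sequence in $\CalX$ satisfies $\MMD_N\ge c\sqrt{\log N}/N$ for infinitely many $N$.
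\end{theorem}

For the uniform target, write $D_N=N^{-1}\sup_I|\nu_N(I)|$ for the discrepancy and
$$L_{2,N}=\frac1N\Big(\int_0^1\nu_N([0,t])^2\,dt\Big)^{1/2}$$
for the $L_2$ discrepancy. Schmidt \cite{Schmidt} proved that every sequence has $D_N\ge c\log N/N$ for infinitely many $N$.

\begin{corollary}\label{cor:greedy}
Start from any finite list of points in $[0,1]$, and break ties arbitrarily.
\begin{enumerate}
\item[(a)] If each further point $x_N$ minimizes $L_{2,N}$, as in \cite{Kritzinger}, then
$$L_{2,N}=\CalO(\sqrt{\log N}/N),\qquad D_N=\CalO(\log N/N).$$
\item[(b)] If each further point $x_N$ minimizes $\sum_{n<N}B_2(|x-x_n|)$, as in \cite{BS}, then $D_N=\CalO(\log N/N)$ and
$$\sum_{n,n'\le N}B_2(|x_n-x_{n'}|)=\CalO(\log N),\qquad\sup_x\Big|\sum_{n\le N}B_2(|x-x_n|)\Big|=\CalO(1).$$
\end{enumerate}
\end{corollary}

\begin{proof}
Absorb the initial points into $v_0$. Omitting them changes $\nu_N$ by a fixed measure, which affects none of the bounds. For (a), kernel \eqref{eq:BM} gives $\MMD_N=L_{2,N}$, and the rule is the second procedure listed after \eqref{eq:herding}. For (b), use kernel \eqref{eq:BB}. The double sum equals $\|u_N\|_k^2$, and the single sum equals $u_N-\int_0^1u_N$. In both cases apply Theorem \ref{thm:main}.
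\end{proof}

The number $L_{2,N}$ is also the Wasserstein distance $W_2$ between the empirical and the uniform distribution. Part (a) thus gives the optimal rate for greedy Wasserstein minimization \cite{SteinW}.

\subsection{Beyond Green's Functions}
For targets of full support, a corner of the kernel on the diagonal is enough. The next hypothesis is of the type introduced by Sacks and Ylvisaker \cite{SY}.

\begin{theorem}\label{thm:corner}
Suppose $\CalH_k=H^1[0,1]$ with an equivalent norm and
$$k(x,y)=-c|x-y|+\varrho(x,y),$$
where $c>0$ and $\varrho\in C^2([0,1]^2)$ has Lipschitz second derivatives. If $\mu$ has support $[0,1]$ and $v_0$ is Lipschitz, then herding satisfies $\MMD_N=\CalO(\sqrt{\log N}/N)$.
\end{theorem}

This covers sums of Laplace kernels with different bandwidths, and the sum of a Laplace kernel and any smooth kernel. Here the constant may depend on $\mu$. For rougher kernels and the uniform target, herding is optimal with no logarithmic factor.

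\begin{theorem}\label{thm:rough}
Let $\mu$ be uniform on $\T$ and $k(x,y)=\psi(x-y)$, where $\psi$ is continuous, even, $1$-periodic and convex on $[0,1]$. Suppose $\hat\psi(j)\asymp|j|^{-2s}$ for $j\ne0$, with $\frac12<s\le1$. Let $v_0$ be H\"older continuous of order $2s-1$. Then herding satisfies
$$\MMD_N\asymp N^{-s}\quad\text{if }s<1,\qquad\MMD_N=\CalO(\sqrt{\log N}/N)\quad\text{if }s=1.$$
For $s<1$, the lower bound holds for every set of $N$ points.
\end{theorem}

Theorem \ref{thm:rough} applies to the periodic Sobolev and Mat\'ern kernels with $\hat\psi(j)=(\omega^2+j^2)^{-s}$ for $j\ne0$, where $\omega\ge0$. For $s=1$, the function $\psi$ is a hyperbolic cosine or a quadratic on $[0,1]$, up to constants, and is convex. For $s<1$ it is a positive mixture of these, because $\lambda^{-s}=c_s\int_0^\infty t^{-s}(\lambda+t)^{-1}dt$.

\section{Related Literature}\label{sec:lit}
The results touch three lines of work.

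{\bf Kernel Herding:} Herding was introduced in \cite{Welling} and extended to kernels in \cite{CWS}. Its identification with the Frank--Wolfe method is due to \cite{BLO}. Pronzato \cite{Pronzato} gives finite-sample bounds of order $N^{-1/2}$, up to logarithms, for herding and greedy MMD minimization. Other work changes the algorithm, by optimizing the weights \cite{HD,TTP} or by thinning a larger sample \cite{DM}. Those methods do not give bounds for the iteration \eqref{eq:herding}.

{\bf Greedy Low-Discrepancy Sequences:} Steinerberger \cite{SteinD} proposed greedy energy minimization as a source of regular sequences. Brown and Steinerberger \cite{BS} proved bounds of order $N^{-1/2}$ and asked for an explanation of the much better observed behavior. Kritzinger \cite{Kritzinger} proved $L_{2,N}=\CalO(N^{-1/2})$ for his sequence. Steinerberger \cite{SteinW} went below the square-root barrier for an integrated form of its discrepancy, and Cl\'ement \cite{Clement} gave extensive numerical evidence of optimality. Pausinger \cite{Pausinger} showed that a class of convex periodic kernels, started from a single point, generates van der Corput-type sequences. Optimal discrepancy was therefore known in that case, through an exact description of the points that is unavailable for general starts or targets.

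{\bf Hierarchical Features:} The orthogonal, nested and compactly supported features come from \cite{DTS}. On arbitrary nodes they form a Newton basis in the sense of \cite{MS}. The closest precedent we know for reading a greedy sequence backward through shrinking intervals is the analysis of Lebesgue constants of Leja points \cite{TT,AN}. That work concerns polynomial interpolation and the logarithmic kernel.

{\it To our knowledge, Theorem \ref{thm:main} is the first optimal rate for unmodified herding in an infinite-dimensional space with a general target. It requires no description of the points that the algorithm selects.}

\section{Conclusion}
Herding with a Sturm--Liouville kernel has error $\CalO(\sqrt{\log N}/N)$, and this order is optimal for every non-singular target. The finite-dimensional rate $\CalO(1/N)$ thus fails for these kernels, but only by a factor $\sqrt{\log N}$. The argument does not cover tensor-product kernels in two or more variables, or kernels smoother than $H^1$, because their interpolation operators lack the minimum principle. We leave the rates in those cases open.

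\appendix
\section*{Supplementary Material}
Below, $C$ and $c$ denote positive constants that may change from line to line and do not depend on $N$. In Appendix \ref{app:corner}, $c$ is the constant of Theorem \ref{thm:corner}.

\section{Proof of Theorem \ref{thm:features}}
The norm $\|f\|_k$ does not increase when $f$ is replaced by $\min\{f,1\}$, or by $\max\{f,t\}$ with $t\le0$. If $f$ vanishes on $A$, the norm also does not increase when $f$ is multiplied by the indicator of a gap. Properties 1 and 4 follow from the uniqueness of least-norm interpolants.

If $f$ vanishes on $A$, then $f(y)=\langle f,G_A(\cdot,y)\rangle_k$. The equality case of Cauchy--Schwarz gives $\phi_{A,y}=G_A(\cdot,y)/G_A(y,y)$ and $G_A(y,y)=\|\phi_{A,y}\|_k^{-2}$. Integrating $\phi_{A,y}'$ from the nearest point of $A$ to $y$ gives $1\le\dist(y,A)\|\phi_{A,y}\|_k^2$. This proves property 3.

Since $G_A(\cdot,y)=k(\cdot,y)-P_Ak(\cdot,y)$, the feature lies in the range of $P_{A\cup\{y\}}$, which gives the orthogonality. Both sides of the refinement formula lie in this range and agree on $A\cup\{y\}$, so they are equal.

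Finally, $g=k(\cdot,y)$ satisfies $-g''=\delta_y-g\kappa$ on $(0,1)$. Thus $g'$ has bounded variation and bounded $L_2$ norm, uniformly in $y$. It is therefore uniformly bounded, and $k$ is Lipschitz by symmetry. \qed

\section{Proof of Theorem \ref{thm:main}}
We take $\alpha\equiv1$ and $\kappa(v_0)=0$, and begin with two lemmas. For nonempty finite $A$, let $L_Af$ be the continuous piecewise linear interpolant of $f$ on $A$. When $\CalX=[0,1]$, extend it by constants beyond the extreme nodes.

\begin{lemma}\label{lem:linear}
There is $C_2$, depending only on $k$ and $\Lambda$, such that $\|u_N\|_\infty\le C_2$ and $u_N-L_Au_N\le C_2|J|$ on every gap $J$ of every nonempty finite set $A$.
\end{lemma}

\begin{proof}
Let $y$ minimize $v_N$. Theorem \ref{thm:key} with $A=\{y\}$ gives
$$v_N\le v_N(y)\,\frac{k(\cdot,y)}{k(y,y)}+C_1\quad\text{on }\CalX.$$
Since $k=G_\emptyset\ge0$ and $v_N(y)\le0$, we get $v_N\le C_1$. Now integrate the display against $\kappa$, using $\kappa(v_N)=0$ and $\kappa(k(\cdot,y))=\langle k(\cdot,y),1\rangle_k=1$. The result is $v_N(y)\ge-C_1|\kappa|k(y,y)$. So $v_N$ and $u_N=v_N-v_0$ are uniformly bounded.

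For $x\in J$ put $g=G_A(x,\cdot)$. We have $\int(L_Av_N)'g'=0$, because either $L_Av_N$ is constant on $J$, or it is affine on $J$ and $g$ vanishes at both ends. Since $P_AL_Av_N=P_Av_N$, identity \eqref{eq:residual} gives
$$|L_Av_N(x)-P_Av_N(x)|=\Big|\int g\,L_Av_N\,d\kappa\Big|\le|\kappa|\,\|v_N\|_\infty|J|.$$
Combine this with Theorem \ref{thm:key} and the bound $|v_0-L_Av_0|\le\Lambda|J|$ on $J$.
\end{proof}

\begin{lemma}\label{lem:discrete}
Let $m\ge2$ and $z_0,\dots,z_m\in\mathbb R$. Put $d_i=z_i-z_{i-1}$ and $e_i=d_{i+1}-d_i$. Suppose that $d_m-d_1\le\Delta$ for some $\Delta\ge0$, and that
\begin{equation}\label{eq:three}
z_i\le\frac{b-i}{b-a}z_a+\frac{i-a}{b-a}z_b+(b-a)\qquad(0\le a<i<b\le m).
\end{equation}
Then, with an absolute constant $C$,
$$\max_{i,j}|d_i-d_j|\le\Delta+8\log_2(2m),\qquad\sum_{i=1}^{m-1}e_i^2\le C(m+\Delta^2).$$
\end{lemma}

\begin{proof}
Write $\sigma(a,b)=(z_b-z_a)/(b-a)$. If $b-a\ge2$ and $i=a+\lceil(b-a)/2\rceil$, then \eqref{eq:three} gives $\sigma(a,i)\le\sigma(a,b)+2$. Repeated halving yields $d_{a+1}\le\sigma(a,b)+2\lceil\log_2(b-a)\rceil$. Symmetrically, $d_b\ge\sigma(a,b)-2\lceil\log_2(b-a)\rceil$. Hence
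\begin{equation}\label{eq:fall}
d_i-d_j\le4\log_2\big(2(j-i+1)\big)\qquad(i\le j).
\end{equation}
The first claim follows from \eqref{eq:fall} and the identity $d_j-d_i=(d_j-d_m)+(d_m-d_1)+(d_1-d_i)$.

Let $e_{(1)}\ge e_{(2)}\ge\cdots$ be the decreasing rearrangement of the $e_i$. Cut the list $d_1,\dots,d_m$ at its $r$ largest increments. This leaves $r+1$ nonempty blocks, of sizes $m_0,\dots,m_r$. The difference $d_m-d_1$ is the sum of those $r$ increments and of the net changes within the blocks. Applying \eqref{eq:fall} in each block and then Jensen's inequality gives
$$r\,e_{(r)}\le\Delta+4\sum_{j=0}^r\log_2(2m_j)\le\Delta+4(r+1)\log_2\frac{2m}{r+1}.$$
Thus $e_{(r)}\le\Delta/r+8\log_2(2m/r)$. Also $e_i\ge-4$, by \eqref{eq:three} with $b-a=2$. The second claim follows because $\sum_rr^{-2}<\infty$ and $\sum_{r\le m}\log_2^2(2m/r)\le m\int_0^1\log_2^2(2/t)\,dt$.
\end{proof}

We now use the dyadic features $\varphi_{l,i}(x)=\max\{0,1-|2^lx-i|\}$, where $l\ge1$ and $i$ is odd with $0<i<2^l$. Their derivatives have squared $L_2$ norm $2^{l+1}$. Together with the constant function, the derivatives form the Haar basis. For $f\in H^1$ we therefore have
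\begin{equation}\label{eq:levels}
\int_0^1(f')^2=\big(f(1)-f(0)\big)^2+\sum_{l\ge1}E_l(f),\qquad E_l(f)=2^{-l-1}\sum_{i\text{ odd}}\Big(\int f'\varphi_{l,i}'\Big)^2.
\end{equation}

\emph{Part (i).} Fix $l$, and put $m=2^l$, $h=1/m$ and $z_i=u_N(ih)/(C_2h)$. Lemma \ref{lem:linear} with $A=\{ah,bh\}$ gives \eqref{eq:three}. On the interval, the choices $A=\{h\}$ and $A=\{1-h\}$ give $d_1\ge-1$ and $d_m\le1$. On the circle, $A=\{-h,h\}$ gives $d_m-d_1\le4$. In both cases Lemma \ref{lem:discrete} applies with $\Delta=4$. Since $\int u_N'\varphi_{l,i}'=-C_2e_i$, we obtain $E_l(u_N)\le C$.

For the fine levels, use
$$\int u_N'\varphi_{l,i}'=\nu_N(\varphi_{l,i})-\kappa(u_N\varphi_{l,i}).$$
The features of one level have disjoint open supports, so the absolute values of these numbers sum to at most $2N+C_2|\kappa|$. Altogether,
$$E_l(u_N)\le C\min\{1,N^22^{-l}\}.$$
Summing in \eqref{eq:levels} and using $\|u_N\|_\infty\le C_2$ gives $\|u_N\|_k^2\le C\log N$.

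\emph{Part (ii).} The uniform bound is in Lemma \ref{lem:linear}. In the original variable, $\nu_N(f)=\int u_N'\,\alpha f'+\kappa(u_Nf)$. Integration by parts bounds its absolute value by
$$\|u_N\|_\infty\big(2\|\alpha f'\|_\infty+\mathrm{Var}(\alpha f')+|\kappa|\,\|f\|_\infty\big).$$

\emph{Part (iii).} Keep the notation of part (i). The mean of the $d_i$ is $(u_N(1)-u_N(0))/C_2\in[-2,2]$, so Lemma \ref{lem:discrete} gives $\max_i|d_i|\le C\log m$. Given an interval $I$, let $\tau$ be the piecewise linear function on the grid that equals $1$ at the endpoints of all closed cells meeting $I$, and $0$ at the other nodes. Then $0\le\tau-1_I\le1$, and this difference is supported on at most two intervals of length at most $2h$. Moreover, $\tau'=\pm1/h$ on at most two cells and vanishes elsewhere. Hence
$$\nu_N(I)\le\langle u_N,\tau\rangle_k+N\mu(\tau-1_I)\le C\log m+2NB(2h)^\eta.$$
Take $m$ to be the least power of two with $m\ge N^{1/\eta}$. This gives $\nu_N(I)\le C'\log N$. The complement of $I$ is a union of at most two intervals and $\nu_N(\CalX)=0$, so the lower bound follows as well. \qed

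\section{Proof of Theorem \ref{thm:lower}}
For $f$ vanishing at $0$ and $1$ we have $\|f\|_k\le C\|f'\|_{L_2}$. Testing $\nu_n$ on finite combinations of the $\varphi_{l,i}$ gives
\begin{equation}\label{eq:bessel}
\|u_n\|_k^2\ge c\sum_{l\ge1}2^{-l}\sum_{i\text{ odd}}\nu_n(\varphi_{l,i})^2 .
\end{equation}
Choose $\theta>0$ and a set $E$ of Lebesgue measure $\lambda>0$ such that $d\mu\ge\theta1_E\,dx$. Put $h=2^{-l}$. The function $\sum_i\varphi_{l,i}$ has period $2h$ and mean $\frac12$, so $\sum_i\int_E\varphi_{l,i}\to\lambda/2$ as $l\to\infty$. For large $l$ this sum is at least $\lambda/3$. It has $1/(2h)$ terms, each at most $h$. Hence at least $\lambda/(6h)$ features of level $l$ satisfy $\mu(\varphi_{l,i})\ge\theta\lambda h/3$.

Let $W=\lfloor\lambda/(12h)\rfloor$, which is at least $2$ for large $l$. In any block of $W$ consecutive indices $n$, at least $\lambda/(12h)$ of these features vanish at every $x_n$ of the block. For such a feature, $\nu_n(\varphi_{l,i})$ is an arithmetic progression on the block. Its mean square is at least
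$$\mu(\varphi_{l,i})^2\,\frac{W^2-1}{12}\ge c.$$
If $2^l\le N$, complete blocks cover at least half of $\{1,\dots,N\}$. So every sufficiently large level $l\le\log_2N$ contributes at least a fixed positive constant to the average of \eqref{eq:bessel} over $n\le N$. For all large $N$, some $n\le N$ therefore has $\|u_n\|_k^2\ge c\log N\ge c\log n$. These indices $n$ tend to infinity with $N$. \qed

\section{Proof of Theorem \ref{thm:corner}}\label{app:corner}
We first give a version of Theorem \ref{thm:key} that uses only convexity. Write $L_{a,b}f$ for the affine function that agrees with $f$ at $a$ and $b$. For a positive measure $\pi$ on $(0,1]$ with $\int r\,d\pi(r)<\infty$, put
$$F(t)=\int(r-|t|)_+\,d\pi(r),\qquad w(t)=F(0)-F(t)=\int\min\{|t|,r\}\,d\pi(r).$$

\begin{lemma}\label{lem:convex}
Let $f_0,\dots,f_N$ be functions on $[0,1]$ or on $\mathbb R$, and let $\Lambda\ge0$ and $\gamma>0$. Suppose that on every subinterval $[a,b]$ with $0<b-a\le1$ we have $f_0-L_{a,b}f_0\le\Lambda(b-a)^\gamma$, and that for each $n\ge1$ one of the following holds:
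\begin{enumerate}
\item[(a)] $f_n-f_{n-1}$ is convex on $[a,b]$;
\item[(b)] for some $y\in(a,b)$, the function $f_n-f_{n-1}-F(\cdot-y)$ is convex on $[a,b]$ and $f_{n-1}(y)\le L_{a,b}f_{n-1}(y)$.
\end{enumerate}
Then for all such intervals, all $x\in[a,b]$ and all $n\le N$,
$$f_n(x)-L_{a,b}f_n(x)\le2w(x-a)+2w(b-x)+\Lambda(b-a)^\gamma.$$
\end{lemma}

\begin{proof}
Use induction on $n$, simultaneously for all $a,x,b$. In case (a) the left side does not increase. In case (b), assume by symmetry that $x\le y$. The affine functions $L_{a,b}f_{n-1}$ and $L_{a,y}f_{n-1}$ agree at $a$, and the first is at least the second at $y$. The induction hypothesis on $[a,y]$ thus gives
$$f_{n-1}(x)-L_{a,b}f_{n-1}(x)\le2w(x-a)+2w(y-x)+\Lambda(b-a)^\gamma.$$
It remains to show that $F(\cdot-y)$ contributes at most $2w(b-x)-2w(y-x)$. By integration against $\pi$, it suffices to prove for $g=(r-|\cdot-y|)_+$ that
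$$g(x)-L_{a,b}g(x)\le2\min\{b-x,r\}-2\min\{y-x,r\}.$$
If $b-x\ge r$, the right side is $2g(x)$, and the inequality holds because $g\ge0$. If $b-x<r$, the right side is $2(b-y)$. In that case put $q=2(\cdot-y)_+$. Since $g+q$ is convex and $q(x)=0$, the left side is at most $L_{a,b}q(x)\le2(b-y)$.
\end{proof}

Fix $N\ge2$. Let $U=\max_{1\le n\le N}\|u_n\|_k$, let $\Lambda$ be the Lipschitz constant of $v_0$, and put $\rho_n=\int\varrho(\cdot,y)\,d\nu_n(y)$. For $j=1,2$, the functions $\partial_x^j\varrho(x,\cdot)$ are uniformly bounded in $H^1$, and $\rho_n^{(j)}(x)=\langle u_n,\partial_x^j\varrho(x,\cdot)\rangle_k$. Hence $|\rho_n'|,|\rho_n''|\le K$ for $n\le N$, where $K=CU$. The increments of $v_n-\rho_n$ are
$$g_n=-c|\cdot-x_n|+c\int|\cdot-z|\,d\mu(z).$$

\emph{Interior estimate.} Put $f_n(x)=v_n(x)-\rho_n(x)+Kx^2/2$. The function $f_{n-1}-v_{n-1}$ is convex and $x_n$ minimizes $v_{n-1}$. So $f_{n-1}(x_n)\le L_{a,b}f_{n-1}(x_n)$ whenever $a<x_n<b$. Lemma \ref{lem:convex} with $\pi=c\delta_1$ and $\gamma=1$ gives
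$$f_n-L_{a,b}f_n\le C_3(b-a)\quad\text{on }[a,b],\qquad C_3=2c+\Lambda.$$

\emph{Boundary estimate.} Put $p_n(x)=v_n(x)-\rho_n(x)+Kx$. We show by induction that $p_n(0)-p_n(b)\le C_3b$ for all $b\in[0,1]$. This holds for $n=0$. The increment $g_n$ is $2c$-Lipschitz and is nondecreasing on $[0,x_n]$, which settles the case $b\le x_n$. If $b>x_n$, then $p_{n-1}(b)\ge p_{n-1}(x_n)$, because $p_{n-1}-v_{n-1}$ is nondecreasing. Thus
$$p_n(0)-p_n(b)\le C_3x_n+2c(b-x_n)\le C_3b.$$
So every chord of $v_n-\rho_n$ starting at $0$ has slope at least $-C_3-K$. By reflection, every chord ending at $1$ has slope at most $C_3+K$.

\emph{Level estimates.} With $h=2^{-l}$, Lemma \ref{lem:discrete} applies to $z_i=f_n(ih)/(C_3h)$ with $\Delta=2+3K/C_3$. It gives $E_l(f_n)\le C(1+U^22^{-l})$. The difference $f_n-u_n$ is the sum of $v_0$ and a function whose second derivative is bounded by $2K$. Since $\sqrt{E_l}$ is a seminorm, the same bound holds for $E_l(u_n)$. Also, $u_n'$ has variation at most $4cN+K$, so $E_l(u_n)\le C2^{-l}(N^2+U^2)$. Together,
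$$E_l(u_n)\le C\min\{1,N^22^{-l}\}+CU^22^{-l}.$$
On the first $l_0$ levels use instead $E_l(u_n)\le C4^l\|u_n\|_\infty^2$. By \eqref{eq:levels} and the equivalence of norms,
\begin{equation}\label{eq:absorb}
\|u_n\|_k^2\le C\big(\log N+2^{-l_0}U^2+4^{l_0}\|u_n\|_\infty^2\big)
\end{equation}
for all $n\le N$ and $l_0\ge1$, with $C$ independent of $l_0$.

\emph{Absorbing the last two terms.} Let $\Theta(f)=\mu(f)-\min f$. For every $\varepsilon>0$ there is $C_\varepsilon$ such that
\begin{equation}\label{eq:compact}
\|f\|_\infty\le\varepsilon\|f\|_k+C_\varepsilon\Theta(f)\quad\text{whenever }\langle f,1\rangle_k=0.
\end{equation}
Otherwise there would be a sequence of such functions with $\|f\|_\infty=1$, $\|f\|_k\le1/\varepsilon$ and $\Theta(f)\to0$. A subsequence converges weakly in $H^1$ and uniformly. Its limit has $\Theta=0$, so it is constant because $\mu$ has full support. The limit is also orthogonal to $1$ and has supremum norm $1$, which is impossible.

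Choose $1\le n\le N$ with $\|u_n\|_k=U$. The left side of \eqref{eq:energy} is then nonnegative, and $u_{n-1}(x_n)\le\min u_{n-1}+\Lambda$. Hence $\Theta(u_{n-1})\le C$, and so $\Theta(u_n)\le C$. Since $\langle u_n,1\rangle_k=0$, we may insert \eqref{eq:compact} into \eqref{eq:absorb}. Choosing first $l_0$ large and then $\varepsilon$ small, both independently of $N$, gives $U^2\le C\log N+U^2/2$. \qed

\section{Proof of Theorem \ref{thm:rough}}
Put $\gamma=2s-1\in(0,1]$ and $F=(\psi-\psi(\frac12))1_{[-1/2,1/2]}$. This function is even and continuous, and it is convex and nonincreasing on $[0,\infty)$. It therefore has the form used in Lemma \ref{lem:convex}, with $\pi=F''$ on $(0,\infty)$. For $0\le t\le\frac12$,
$$w(t)=\sum_{j\ne0}\hat\psi(j)(1-\cos2\pi jt)\le Ct^\gamma,$$
and $w$ is constant for $t\ge\frac12$.

Regard $v_n$ as a periodic function on $\mathbb R$. Since $k_\mu$ is constant, $v_n-v_{n-1}$ equals $\sum_{j\in\mathbb Z}F(\cdot-x_n-j)$ plus a constant. If $b-a\le1$, at most one of the points $x_n+j$ lies in $(a,b)$, and any such point minimizes $v_{n-1}$. All other summands are convex on $[a,b]$. Lemma \ref{lem:convex} thus applies to the $v_n$. After subtracting $v_0$, it gives
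$$u_N-L_{a,b}u_N\le C_4(b-a)^\gamma\quad\text{on }[a,b].$$

Fix $m\ge2$, $h=1/m$ and $x\in\mathbb R$, and put $z_i=u_N(x+ih)/(C_4h^\gamma)$. Since $\gamma\le1$, these numbers satisfy \eqref{eq:three}. Periodicity gives $d_m-d_1\le4$. Apply Lemma \ref{lem:discrete} and integrate over $x\in[0,1]$ to obtain
$$\int_0^1|u_N(x+h)-2u_N(x)+u_N(x-h)|^2\,dx\le Ch^{2\gamma}.$$
Let $S_j=\sum_{n\le N}e^{2\pi\mathrm ijx_n}$. By Parseval's identity, the left side equals $16\sum_{j\ne0}\sin^4(\pi jh)\hat\psi(j)^2|S_j|^2$. Taking $m=4M$ gives
\begin{equation}\label{eq:low}
\sum_{M\le j<2M}|S_j|^2\le CM^{4s-2\gamma}=CM^2\qquad(M\ge1).
\end{equation}

For high frequencies, use the Fej\'er kernel $\Phi_N(t)=\sum_{|j|<N}(1-|j|/N)e^{2\pi\mathrm ijt}\ge0$. For every integer $j_0$,
$$\sum_{|j|<N}\Big(1-\frac{|j|}N\Big)|S_{j_0+j}|^2=\sum_{n,n'}e^{2\pi\mathrm ij_0(x_n-x_{n'})}\Phi_N(x_n-x_{n'})\le\sum_{|j|<N}|S_j|^2\le CN^2,$$
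where the last step uses \eqref{eq:low} and $S_0=N$. Hence any $N$ consecutive frequencies contribute at most $CN^2$. Together with \eqref{eq:low}, this gives
$$\sum_{M\le j<2M}|S_j|^2\le CM\min\{M,N\}.$$
Summing over dyadic $M$,
$$N^2\MMD_N^2=\sum_{j\ne0}\hat\psi(j)|S_j|^2\le C\sum_{l\ge0}2^{l(1-2s)}\min\{2^l,N\}.$$
This is $\CalO(N^{2-2s})$ for $s<1$ and $\CalO(\log N)$ for $s=1$.

For the lower bound, take any $N$ points. Keeping only the diagonal terms gives
$$\sum_{|j|<2N}|S_j|^2\ge\sum_{n,n'}\Phi_{2N}(x_n-x_{n'})\ge2N^2.$$
Thus $\sum_{0<|j|<2N}|S_j|^2\ge N^2$, and $\MMD_N^2\ge cN^{-2s}$. \qed

\end{document}
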